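# The Critical Query Number: A Sharp Divergence Law for Zeroth-Order Fine-Tuning of Factorized Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods fine-tune large language models with forward passes alone, often through LoRA or tensor-train adapters. Such runs can diverge, and additional queries have been observed to stabilize them. However, existing theory does not say how many are needed, and its bounds for globally smooth losses favor a single query. In this paper, we determine the exact exponent of the divergence time for LoRA. With learning rate $\eta$ and $Q$ queries per step, a run converges to a nondegenerate minimizer with noisy gradients and then leaves it after

$$\eta^{-2-\frac12(Q-Q_c)_++o(1)}$$

steps. The critical query number $Q_c$ depends only on the adapter shapes, and not on the loss, the data or the batch size. For $N$ square adapters of rank $r$, it equals $N\lfloor r^2/2\rfloor-3$. For tensor trains of any length, we prove that every capped query schedule diverges in polynomial time. Orthogonalizing the cores prevents this, as does an uncapped sublinear schedule when the model is well specified.

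## 1 Introduction

ZO fine-tuning replaces backpropagation by differences of loss values, which brings training memory close to inference memory (Malladi et al., 2023). Because the estimator becomes noisier with dimension, it is often applied to factorized adapters such as LoRA (Hu et al., 2022). Yang et al. (2024) reported that these runs frequently diverge. Their AdaZeta method uses tensor-train (TT) adapters and raises the number of queries sublinearly, up to a cap.

This observation is hard to explain with current theory. The analysis of AdaZeta assumes global smoothness in the trainable parameters. Under that assumption, Lin et al. (2025) find that the convergence bounds for averaged estimators are best with one query and a smaller learning rate. Factorized adapters violate the assumption, since rescaling their factors makes the loss arbitrarily sharp without changing the model. It has remained unknown whether ZO training reaches these sharp representations, and how many queries prevent it.

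We answer both questions for the actual discrete algorithm, with finite differences and general nonconvex losses. Our contributions are as follows:

- We prove matching upper and lower bounds on the exponent of the divergence time, for any collection of LoRA adapters and any query number.
- We identify a phase transition at an explicit $Q_c$. Below it, extra queries leave the exponent unchanged. Above it, each query multiplies the lifetime by $\eta^{-1/2+o(1)}$. No fixed increase in batch size has this effect.
- For TT adapters, we show that a capped schedule cannot guarantee stability, and we prove that two remedies work.

## 2 Background

### 2.1 Stability of Stochastic Training

The closest precedent for our mechanism is Hiratani et al. (2022). Their mean-field analysis shows that node perturbation in linear networks becomes unstable through weight diffusion, and that normalization suppresses the instability. It gives no threshold in the query number. Song et al. (2026) derive exact mean-square stability conditions for ZO methods at a fixed Hessian. Our question is how long the curvature takes to become that large.

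For first-order methods, gradient flow conserves the imbalance between factors (Du et al., 2018), and mini-batch noise drives it toward an equilibrium (Ziyin et al., 2024). Balasubramanian (2026) proves escape for a scalar two-factor model at large step sizes. The limit theorems of Katzenberger (1991) and Li et al. (2022) describe motion along a manifold of minimizers for $O(\eta^{-2})$ steps on compact sets. We need longer times, and factors whose size grows as $\eta\to0$.

### 2.2 Factorized Adapters

A TT adapter contracts $L\ge2$ cores $\mathcal G_i\in\mathbb R^{r_{i-1}\times n_i\times r_i}$, where $r_0=r_L=1$ (Oseledets, 2011). LoRA is the case $L=2$, written $AB^\top$ with $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$. We allow any number of adapters with the same $L$ and different shapes. The vector $w\in\mathbb R^d$ lists all cores, and $W=\Phi(w)$ lists the contracted weights. Matrix formulas apply to each adapter separately, and norms are Euclidean unless stated otherwise.

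Let $\mathcal M$ be the set of weights whose TT ranks are exactly the prescribed ones. We use three standard facts (Holtz et al., 2012; Uschmajew and Vandereycken, 2013):

1. $\mathcal M$ is an embedded manifold, and $\Phi:\Phi^{-1}(\mathcal M)\to\mathcal M$ is a submersion.
2. Each $W\in\mathcal M$ has a *left-orthogonal* representation, in which the first $L-1$ cores have orthonormal left unfoldings.
3. Two representations of $W$ differ by a *gauge transformation* $\mathcal G_i(j)\mapsto M_{i-1}^{-1}\mathcal G_i(j)M_i$ of the matrix slices, with $M_0=M_L=1$.

For adjacent cores, let $A$ and $B$ be their unfoldings with columns indexed by the shared bond. Their *imbalance* is $A^\top A-B^\top B$. We write $D(w)$ for the block-diagonal matrix of all imbalances.

## 3 Methods

We first specify the algorithm, then describe the mechanism informally, and finally state the theorems.

### 3.1 Zeroth-order Estimation

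The loss on mini-batch $\xi$ is $\ell(w;\xi)=f(\Phi(w);\xi)$. Put $f(W)=\mathbb Ef(W;\xi)$ and $F=f\circ\Phi$. As in AdaZeta, all queries in a step share one mini-batch:

$$w_{k+1}=w_k-\frac{\eta}{Q_k}\sum_{j=1}^{Q_k}\frac{\ell(w_k+\epsilon z_j;\xi_k)-\ell(w_k-\epsilon z_j;\xi_k)}{2\epsilon}\,z_j .$$

The batches are i.i.d., and the $z_j$ are fresh standard Gaussian vectors. The schedule is any fixed nondecreasing sequence of positive integers, with limit $Q\le\infty$. We let $\eta\to0$ with the model, the schedule and $w_0$ fixed. We require $0<\epsilon\le\eta^\theta$ for some fixed $\theta>1/2$. The values $\eta=10^{-4}$ and $\epsilon=10^{-3}$ in AdaZeta correspond to $\theta=3/4$.

### 3.2 The Divergence Mechanism

Write $g=\nabla\ell(w;\xi)$ and $\Sigma=\mathbb Egg^\top$. To leading order, the second moment of a step is

$$\frac{\eta^2}{Q}\big[(\operatorname{tr}\Sigma)I+(Q+1)\Sigma\big].$$

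Its two terms have opposite effects on large LoRA factors.

**Isotropic noise expands the factors.** If an imbalance has $p$ positive and $q$ negative eigenvalues, the first term increases its nuclear norm at rate $(m-n)(p-q)+2pq$, in units of $\eta^2\operatorname{tr}\Sigma/Q$. We therefore define

$$\kappa=\sum_{\text{adapters}}\ \max_{\substack{p,q\in\mathbb Z_{\ge0}\\ p+q=r}}\big[(m-n)(p-q)+2pq\big],\qquad Q_c=\kappa-3 .$$

**Gradient noise contracts them.** When the factors are large and their product is bounded, the gradient lies almost entirely in the small columns. The second term then contributes $-(Q+1)$, whatever the loss.

Thus $\|w\|^2$ resembles a time-changed squared Bessel process of dimension $\kappa-Q-1$. This process is transient when $Q<Q_c$. When $Q>Q_c$, an excursion reaches the unstable size $1/\eta$ with probability about $\eta^{(Q-Q_c)/2}$, and excursions start about every $\eta^{-2}$ steps.

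### 3.3 Theoretical Analysis

Fix a compact set $\mathcal K\subset\mathcal M$, as large as desired. With $W_k=\Phi(w_k)$, the *divergence time* is $\tau=\min\{k:W_k\notin\mathcal K\}$. We use three assumptions.

**A1:** Each $f(\cdot;\xi)$ is $C^2$. It and its first two derivatives grow at most polynomially, uniformly in $\xi$.

**A2:** Whenever $\Phi(w)\in\mathcal K$, contracting a core gradient $\nabla_{\mathcal G_i}\ell(w;\xi)$ with any nonzero $x\in\mathbb R^{r_{i-1}}$ and $y\in\mathbb R^{r_i}$ gives a nonzero vector with positive probability.

**A3:** The restriction $f|_{\mathcal M}$ has a local minimizer $W^*$ with positive definite Hessian, and $\mathcal K$ is a neighborhood of $W^*$ in $\mathcal M$.

For LoRA, A2 says that the $r\times r$ matrices $\mathbb E[g_A^\top g_A]$ and $\mathbb E[g_B^\top g_B]$ are nonsingular. All three assumptions hold for linear regression with a target in $\mathcal M$, if the inputs and the independent centered label noise are bounded and have nonsingular covariances.

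We call a run *stable up to $\eta^{-\gamma}$* if, for some $c>0$ and with probability tending to one,

$$\tau>\eta^{-\gamma}\quad\text{and}\quad\|W_k-W^*\|\le\eta^c\ \text{ for all }\ \eta^{-3/2}\le k\le\eta^{-\gamma}.$$

**Theorem 1.** *Let $L=2$, assume A1–A3, and let $W_0$ lie in a sufficiently small fixed neighborhood of $W^*$. Then, in probability,*

$$\frac{\log\tau}{\log(1/\eta)}\longrightarrow\gamma(Q):=2+\frac{(Q-Q_c)_+}{2}.$$

*The run is stable up to $\eta^{-\gamma}$ for every $\gamma<\gamma(Q)$. The upper bound on $\tau$ needs only A1 and A2, and holds for every $w_0$.*

*Proof.* See Appendix B. ∎

For general $L$, let $d_i$ be the number of entries of core $i$, and set $\kappa_0=\sum_{\text{adapters}}(L\max_id_i-\sum_id_i)$.

**Theorem 2.** *Let $L\ge2$, and assume A1 and A2.*

*(a) If $Q<\infty$, then $\mathbb P(\tau\le\eta^{-CQ})\to1$, where $C$ depends only on the shapes. If $Q\le\kappa_0-2$, then $\mathbb P(\tau\le\eta^{-\gamma})\to1$ for every $\gamma>L+1$.*

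*(b) Assume also A3, $f\in C^\infty$, and the Fisher identity $\Sigma=\lambda\nabla^2F$ on $\Phi^{-1}(W^*)$ for a constant $\lambda>0$. Suppose $W_0=W^*$ and $Q_k\ge k^c$ for some $c>0$ and all large $k$. Then the run is stable up to $\eta^{-\gamma}$ for every $\gamma$.*

*(c) Assume A3, start near $W^*$, and left-orthogonalize the cores before every step. Then the run is stable up to $\eta^{-\gamma}$ for every $\gamma$, even with one query.*

*Proof.* See Appendix C. ∎

Part (c) follows from a standard argument. Rebalancing is also familiar in first-order training (Jin et al., 2016; Castin et al., 2026). We include it to show that the gauge freedom is the cause of the divergence.

## 4 Implications

A square LoRA adapter contributes $\lfloor r^2/2\rfloor$ to $\kappa$, at any width. One with $|m-n|\ge r$ contributes $r|m-n|$. Table 1 evaluates Theorem 1 on several configurations.

**Table 1:** Lifetime exponents for square LoRA adapters.

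| Adapters | Rank | $Q_c$ | $\gamma(1)$ | $\gamma(20)$ |
|---|---|---|---|---|
| 1 | 4 | 5 | 2 | 9.5 |
| 1 | 8 | 29 | 2 | 2 |
| 64 | 1 | −3 | 4 | 13.5 |
| 64 | 8 | 2045 | 2 | 2 |

**The Required Query Number Is Logarithmic in the Horizon.** For $K=\eta^{-\gamma}$ steps with $\gamma>2$, the threshold is

$$Q_c+\frac{2\log(K\eta^2)}{\log(1/\eta)}.$$

The survival probability tends to one when $Q$ is above this value and to zero when $Q$ is below it. Every unbounded schedule therefore keeps LoRA stable over all polynomial horizons.

**Queries Are Not Interchangeable with Batch Size or Learning Rate.** One query at rate $\eta/Q$ follows the same gradient flow, at the same cost, as $Q$ queries at rate $\eta$. Their lifetime exponents are nevertheless $\gamma(1)$ and $\gamma(Q)$. A larger fixed batch changes neither exponent.

**The Cap Matters for Tensor Trains.** Take the AdaZeta shape $[16,16,16,4,4,4]$ with ranks $(5,5,5,5,4)$, where the last rank is limited by its mode size. One such train has $\kappa_0=1324$, far above the cap of 20 used by Yang et al. (2024).

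## 5 Conclusion

The lifetime of ZO LoRA training is governed by a critical query number that can be read from the adapter shapes. This gives a precise reason why additional queries stabilize training. For longer tensor trains, capped schedules still diverge. Finding their exact exponent is a natural next problem.

## Limitations

The results are asymptotic in $\eta$ at a fixed architecture. We do not track constants or report experiments, so we do not claim to explain any particular training curve. Divergence means leaving a prescribed compact set of full-rank weights, and we do not distinguish weight explosion from approach to lower rank. The stability statements are local. Interpolating minima violate A2. For $\epsilon^2\gtrsim\eta$, the flattening effect of smoothing (Zhang et al., 2025) is no longer negligible. Theorem 2(a) is not claimed to be sharp.

## A Preliminary Estimates

Positive constants $c,C$ do not depend on $\eta$ or on the current iterate. "Whp" means with probability tending to one. Put $K=\lfloor\eta^{-\gamma}\rfloor+1$. A step from $w$ is denoted by $\Delta$, and the *drift* of a function $\Psi$ is $\mathbb E\Psi(w+\Delta)-\Psi(w)$.

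A fixed number of initial steps moves $w$ by $o(1)$ whp, and our estimates are locally uniform in $w_0$. So when $Q<\infty$ we may assume $Q_k\equiv Q$. When $Q=\infty$ we may assume that all $Q_k$ exceed any chosen constant. In one-step estimates, $Q$ denotes the current query number.

For symmetric $X$, define the symmetric operator $\hat X$ by $\langle w,\hat Xw\rangle=\langle X,D(w)\rangle$. For LoRA, $\hat X(A,B)=(AX,-BX)$. The vector $\hat Xw$ is tangent to the gauge orbit, so

$$\langle\hat Xw,\nabla\ell(w;\xi)\rangle=0.\tag{1}$$

Let $J_w$ be the derivative of $\Phi$, and let $T(w)=\|J_w\|_F^2$. For LoRA, $T\asymp\|w\|^2$.

**Lemma 1.** *If $\Phi(w)\in\mathcal K$ and $T=T(w)$, then*

$$T\ge c,\qquad c\le\|w\|^2\le CT^{L-1},\qquad\|g\|^2\le CT,\qquad\operatorname{tr}\Sigma\ge cT,$$

*and $T(w+u)+\|\nabla^2\ell(w+u;\xi)\|\le CT(1+\sqrt T\|u\|)^C$ for all $u$.*

*Proof.* Write $w=\Lambda\bar w$, where $\Lambda$ is a gauge transformation and $\bar w$ is left-orthogonal. Then $\bar w$ ranges over a compact set. On core $i$, the operator norms are

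$$\|\Lambda_i\|=\|M_{i-1}^{-1}\|\|M_i\|,\qquad\|\Lambda_i^{-1}\|=\|M_{i-1}\|\|M_i^{-1}\|.$$

Since $\|M_j\|\|M_j^{-1}\|\ge1$, we have $\prod_j\|\Lambda_j^{-1}\|\ge1$ and $\|\Lambda_i\|\le\prod_{j\ne i}\|\Lambda_j^{-1}\|$.

The gradient at $w$ is $g=\Lambda^{-\top}\bar g$, where $\bar g$ is the gradient at $\bar w$. Contract its $i$th core with top singular vectors of $M_{i-1}$ and $M_i^{-1}$. By A2 and compactness, $\operatorname{tr}\Sigma\ge c\|\Lambda^{-1}\|^2$. By A1, $\|g\|^2\le CT\le C\|\Lambda^{-1}\|^2$. Hence $T\asymp\|\Lambda^{-1}\|^2$. The displayed bounds follow, using $0\notin\mathcal K$ for the lower bound on $\|w\|$. The last claim follows by differentiating $\Phi(w+u)=\Phi(\bar w+\Lambda^{-1}u)$. ∎

Fix an arbitrarily small $\delta>0$. Call $w$ *admissible* if $\Phi(w)\in\mathcal K$ and $T\le\eta^{-1-\delta}$. Put $\nu=\eta^2\operatorname{tr}\Sigma\asymp\eta^2T$. On admissible points, both $\nu$ and $\epsilon^2T$ are at most $\eta^c$.

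**Lemma 2.** *Uniformly over admissible $w$ and over $Q$,*

$$\mathbb E\|\Delta\|^j\le C_j\nu^{j/2},\qquad\mathbb E\Delta\Delta^\top=\frac\nu Q\Big[I+\frac{(Q+1)\Sigma}{\operatorname{tr}\Sigma}\Big]+o(\nu),\qquad\langle\hat Xw,\mathbb E\Delta\rangle=o(\nu)\|X\|.$$

*Proof.* Let $Z=Q^{-1}\sum_jz_jz_j^\top$. By Lemma 1,

$$\|\Delta+\eta Zg\|\le\eta\epsilon T\chi,\qquad\chi=\frac CQ\sum_j(1+\|z_j\|)^C.\tag{2}$$

All moments of $\chi$ are bounded uniformly in $Q$, and $\eta\epsilon T=o(\sqrt\nu)$. The first two claims now follow from $\mathbb E_z[Zgg^\top Z]=(1+1/Q)gg^\top+\|g\|^2I/Q$.

Gaussian integration by parts gives $\mathbb E\Delta=-\eta\,\mathbb E\nabla F(w+\epsilon z)$. Apply (1) at $w+\epsilon z$ and integrate by parts again:

$$\langle\hat Xw,\mathbb E\Delta\rangle=\eta\epsilon^2\,\mathbb E\operatorname{tr}\big(\hat X\nabla^2F(w+\epsilon z)\big)=O(\eta\epsilon^2T)\|X\|.$$

This is $o(\nu)\|X\|$ because $\epsilon^2=o(\eta)$. ∎

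**Lemma 3.** *Let $Q<\infty$ and $s>0$. Suppose $|\Psi(w)|\le C(1+\|w\|)^{2s}$, and $\Psi$ has drift at least $c\eta^2$ at every admissible point. Then $\tau\le\eta^{-\gamma}$ whp for every $\gamma>2+s(L-1)(1+\delta)$.*

*Proof.* Let $\zeta$ be the first inadmissible time. By Lemma 2 with large $j$, the largest step before $\zeta\wedge K$ has bounded moments. Optional stopping and Lemma 1 give

$$c\eta^2\,\mathbb E(\zeta\wedge K)\le C\eta^{-s(L-1)(1+\delta)}.$$

Hence $\zeta<K$ whp. It remains to show that $\zeta=\tau$ whp.

Call an admissible point *sharp* if $\eta T\ge\log(1/\eta)$. At such a point, Lemma 1 gives $\|g\|^2\ge cT$ with probability at least $c$. Condition on such a batch. Then $P=\Phi(w-\eta Zg)-\Phi(w)$ is a polynomial of degree at most $2L$ in the $z_j$. Its quadratic part $-\eta J_wZg$ has $L^2$ norm at least $c\eta T$. All norms on this polynomial space are equivalent, so $\|P\|_{L^2}\ge c\eta T$ and $\|P\|_{L^4}\le C\|P\|_{L^2}$. By the Paley–Zygmund inequality, $\|P\|\ge c\eta T$ with probability at least $c$.

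By (2) and Lemma 1, the true change in $W$ differs from $P$ by at most $\epsilon\sqrt T(\chi\eta T)^C$. For small $\delta$ this tends to zero in probability. So a step from a sharp point leaves $\mathcal K$ with probability at least $c$.

Whp, all perturbation vectors before time $K$ have norm at most $\log(1/\eta)$. Lemma 1 then gives $\eta T_{k+1}\le(\eta T_k+\log(1/\eta))^C$ for $k<\zeta\wedge K$. Fix $j$. If $\eta T_\zeta>\eta^{-\delta}$ and $\eta$ is small, then $\zeta>j$ and the preceding $j$ iterates were all sharp. Surviving $j$ visits to sharp points has probability at most $(1-c)^j$. Let $j\to\infty$. ∎

**The loss near $W^*$.** Under A3, normalize $f(W^*)=0$. Let $P_{\mathcal M}$ be the nearest-point projection, and set

$$\varphi(W)=f(P_{\mathcal M}W)+\|W-P_{\mathcal M}W\|^2.$$

Then $\varphi=f$ on $\mathcal M$, $\nabla\varphi(W^*)=0$ and $\nabla^2\varphi(W^*)\succ0$. Choose a closed ball $\mathcal U$ about $W^*$ such that $\varphi$ is $\mu$-strongly convex on $\mathcal U$, $\mathcal U\cap\Phi(\mathbb R^d)\subset\mathcal K$, and $f|_{\mathcal M}$ has no other critical point in $\mathcal U$. Define

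$$\Gamma_t=\{w:\Phi(w)\in\mathcal U,\ F(w)\le t\}.$$

We use levels $t\le t_0$, where $t_0$ is small enough that $\Phi(\Gamma_{t_0})$ lies in the interior of $\mathcal U$. "Starting near $W^*$" means $w_0\in\Gamma_{t_0/4}$.

## B Proof of Theorem 1

### B.1 A Lyapunov Function for the Imbalance

Put $S=A^\top A+B^\top B$. We have $\|S\|^2=\|D\|^2+4\|W\|^2$. On $\mathcal M$ we also have $B^\top W^+A=I$, where $W^+$ is the pseudoinverse. So whenever $\Phi(w)\in\mathcal K$,

$$\|w\|^2\asymp1+\|D\|,\qquad S\succeq cI.\tag{3}$$

Say that a $C^3$ function $\psi(D)$ has *order $s$* if its $j$th derivative is $O((1+\|D\|)^{s-j})$ for $j\le3$. Regard it as a function of $w$, and define

$$\mathcal L\psi=\tfrac12\operatorname{tr}\nabla^2_w\psi+\frac{Q+1}{2\operatorname{tr}\Sigma}\langle\nabla^2_w\psi,\Sigma\rangle.$$

At admissible points, $\|\Delta\|/\|w\|$ is $O(\eta)$ in every $L^j$. The event that this ratio exceeds $\eta^{3/4}$ thus contributes $O(\eta^j)$, for every $j$, to the expectations below. Taylor expansion and Lemma 2 give, uniformly in $Q$,

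$$\text{drift of }\psi=\frac\nu Q\mathcal L\psi+o(\eta^2\|w\|^{2s}).\tag{4}$$

The next lemma smooths the nuclear norm by the device of Yamada and Watanabe (1971). The eigenvalue interaction in its proof also occurs in squared Bessel particle systems (Graczyk and Małecki, 2019).

**Lemma 4.** *For each small $\beta>0$, there are $R$ and a function $\mathcal N(D)\ge\max(1,\operatorname{tr}|D|)$ of order 1 with the following property. If $\Phi(w)\in\mathcal K$ and $\|w\|\ge R$, then*

$$\mathcal N=(1+O(\beta))\|w\|^2,\qquad\nabla_w\mathcal N=2w+O(\beta\|w\|),\qquad\mathcal L\mathcal N\le\kappa-Q-1+O(\beta Q).$$

*The implied constants do not depend on $\beta$ or $Q$.*

*Proof.* Choose a smooth even convex $\phi$ with $\phi(t)=|t|$ for $|t|\ge\beta^2$ and $|t|\phi''(t)\le\beta^2$ everywhere. This is possible because $\int_0^1dt/t=\infty$. With $h=\|D\|$, set

$$\mathcal N=h\operatorname{tr}\phi(D/h).$$

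On a bounded set of $D$, interpolate this with a large constant to obtain smoothness and the stated lower bound.

First examine the unmodified function on the compact set $\{\|w\|=1,\ \Phi(w)=0\}$, where $h\asymp1$. There $A^\top A\,B^\top B=0$. So $A^\top A$ and $B^\top B$ are the positive and negative parts of $D$, and $S=|D|$. In each adapter, diagonalize $D$ with eigenvalues $\lambda_i$, and put $x_i=\phi'(\lambda_i/h)\in[-1,1]$.

Every first or second derivative of $\mathcal N$ that involves $h$ carries a factor $\phi-t\phi'$, $t\phi''$ or $t^2\phi''$. These terms are $O(\beta^2)$. In particular, $Y:=\nabla_D\mathcal N=\operatorname{diag}(x_i)+O(\beta^2)$. Since $x_i=\operatorname{sign}\lambda_i$ unless $|\lambda_i|\le\beta^2h$,

$$\|AY-A\|+\|BY+B\|\le C\beta\|w\|.\tag{5}$$

For standard Gaussian $z$, we have $\mathbb ED(z)=(m-n)I$. The derivative $\dot D$ of $D$ in direction $z$ satisfies $\mathbb E\dot D_{ij}^2=(1+\mathbf 1_{i=j})(|\lambda_i|+|\lambda_j|)$. The divided-difference formula for the Hessian of a trace function yields

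$$\tfrac12\operatorname{tr}\nabla^2_w\mathcal N=\sum_{\text{adapters}}\Big[(m-n)\sum_ix_i+\sum_{i<j}\frac{x_i-x_j}{\lambda_i-\lambda_j}(|\lambda_i|+|\lambda_j|)\Big]+O(\beta^2).$$

Here the diagonal terms are included in the error. Now use

$$|\lambda_i|+|\lambda_j|=|\lambda_i-\lambda_j|+2\operatorname{dist}(0,[\lambda_i,\lambda_j]).$$

Since $|t|\phi''\le\beta^2$, each pair contributes at most $|x_i-x_j|+2\beta^2$. The function $(m-n)\sum_ix_i+\sum_{i<j}|x_i-x_j|$ is convex, so its maximum on the cube is at a vertex. At a vertex it equals $(m-n)(p-q)+2pq$. Hence

$$\tfrac12\operatorname{tr}\nabla^2_w\mathcal N\le\kappa+C\beta.\tag{6}$$

By continuity, (5) and (6) hold near this compact set, with doubled constants. If $\Phi(w)\in\mathcal K$ and $\|w\|$ is large, then $w/\|w\|$ lies in that neighborhood. By homogeneity, they hold at $w$.

Since $\nabla_w\mathcal N=2(AY,-BY)$, inequality (5) gives the second claim. Euler's identity then gives the first. Finally, $g=(GB,G^\top A)$, where $G=\nabla f(W;\xi)$ is bounded. By (1) and (5),

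$$\tfrac12\nabla^2_w\mathcal N[g,g]=\langle GB,GBY\rangle-\langle G^\top A,G^\top AY\rangle=-\|g\|^2+O(\beta\|w\|^2).$$

Combine this with (6) and $\operatorname{tr}\Sigma\ge c\|w\|^2$. ∎

### B.2 Upper Bound on the Divergence Time

Let $Q<\infty$. In each adapter, fix a pair $(p,q)$ attaining the maximum in $\kappa$. Let $U(D)$ be the sum, over adapters, of the $p$ largest eigenvalues minus the $q$ smallest. This function is not smooth, but it has a uniform lower expansion.

**Lemma 5.** *Let $\Phi(w)\in\mathcal K$. In an eigenbasis of each imbalance, ordered decreasingly, put $X=\operatorname{diag}(I_p,-I_q)$. There is an orthogonal projection $\Pi$ of rank $\sum pq$ such that, for all $\Delta$,*

$$U(D(w+\Delta))\ge\tilde U:=\langle X,D(w+\Delta)\rangle+2\|\Pi\Delta\|^2-C(\|\Delta\|^3+\|\Delta\|^4).$$

*Proof.* It suffices to treat one adapter. Split $A=[A_1,A_2]$ and $B=[B_1,B_2]$ into $p$ and $q$ columns. Primes denote values at $w'=w+\Delta$. By Ky Fan's principle, every orthogonal projection $P$ of rank $p$ satisfies

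$$U(D')\ge\langle2P-I,D'\rangle=\|w'\|^2-2\|A'(I-P)\|^2-2\|B'P\|^2.$$

For $\Omega\in\mathbb R^{p\times q}$, let $P$ project onto the range of $\binom{I}{-\Omega^\top}$. Then $I-P$ projects onto the range of $\binom{\Omega}{I}$. Both matrices have singular values at least one. Therefore $\|A'(I-P)\|\le\|A_2'+A_1'\Omega\|$ and $\|B'P\|\le\|B_1'-B_2'\Omega^\top\|$. Expanding gives

$$U(D')\ge\langle X,D'\rangle-4\langle D'_{12},\Omega\rangle-2\|A_1'\Omega\|^2-2\|B_2'\Omega^\top\|^2.$$

Let $\mathcal E$ be the derivative of the block $D_{12}$ at $w$. Its adjoint is

$$\mathcal E^*\Omega=\big([A_2\Omega^\top,A_1\Omega],\ -[B_2\Omega^\top,B_1\Omega]\big).$$

By (3), $\|\mathcal E^*\Omega\|\ge c\|\Omega\|$. Let $\Pi$ project onto the range of $\mathcal E^*$, and choose $\Omega$ with $\mathcal E^*\Omega=-\Pi\Delta$. Then $\|\Omega\|\le C\|\Delta\|$. Since $D_{12}=0$,

$$\langle D'_{12},\Omega\rangle=-\|\Pi\Delta\|^2+O(\|\Delta\|^3),\qquad\|A_1'\Omega\|^2+\|B_2'\Omega^\top\|^2\le(\|\Pi\Delta\|+C\|\Delta\|^2)^2.$$

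Substitution proves the lemma. ∎

Set $b=\kappa-Q-1$, and fix $s>(Q-Q_c)_+/2$. Then $s(b+2s-2)>0$. We construct a function for Lemma 3 from three pieces. At an admissible $w$, write

$$u=\frac U{\mathcal N}\in[-1,1],\qquad x=\frac{\tilde U-U}{\mathcal N},\qquad y=\frac{\mathcal N(D(w+\Delta))-\mathcal N}{\mathcal N},\qquad\omega=\frac\nu{Q\mathcal N}\asymp\eta^2.$$

Both $x$ and $y$ are $O(\eta)$ in every $L^j$, and their means are $O(\eta^2)$. We have $\hat X^2=I$, $\langle\hat Xw,w\rangle=U$ and $\operatorname{tr}\hat X+2\operatorname{tr}\Pi=\kappa$. Also, $\hat Xw$ and $\nabla_w\mathcal N$ are orthogonal to $g$. So for $\|w\|\ge R$, Lemmas 2 and 4 give, up to errors $O(\beta\omega)$,

$$\mathbb Ex\ge b\omega,\qquad\mathbb Ey\le b\omega,\qquad\mathbb Ex^2=\mathbb Ey^2=4\omega,\qquad\mathbb Exy=4u\omega.\tag{7}$$

**Growth along the escape direction.** Let $a=|b|+4s+4$ and $V_1=\max(U,0)^a\,\mathcal N^{s-a}$. Choose $C_0\ge1$ so that $V_1>C_0$ forces $\|w\|\ge R$. On the set $\{V_1>C_0\}$ we have $u^a\ge\mathcal N^{-s}\ge\eta^{2s}$, and hence $u\ge\sqrt\eta$.

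A step multiplies $V_1$ by at least $(1+x/u)_+^a(1+y)^{s-a}$. Expanding to second order and using (7), the mean of this factor is at least

$$1+\omega\big(E-C\beta u^{-2}\big)-C\eta^3u^{-3},$$

where

$$\begin{aligned}E&=\frac{ab}u+(s-a)b+\frac{2a(a-1)}{u^2}+4a(s-a)+2(s-a)(s-a-1)\\&=s(b+2s-2)+a\Big(\frac1u-1\Big)\Big[b+2(a-1)\Big(\frac1u+1\Big)\Big].\end{aligned}$$

The last bracket is at least $1/u+1$, so $E\ge cu^{-2}$ with $c$ independent of $\beta$. Fix $\beta$ small. Since $\eta/u\to0$, the drift of $V_1$ on $\{V_1>C_0\}$ is at least $c\eta^2$. The function $(V_1-C_0)_+$ has at least this drift there. Elsewhere it equals zero, so its drift is nonnegative.

**Leaving other directions.** Let $\iota=\mathbf 1_{b>0}$ and $V_2=\iota u-\log\mathcal N$. Its increment is at least

$$\iota\Big(\frac{u+x}{1+y}-u\Big)-\log(1+y).$$

Its drift is therefore at least $-C\eta^2$ everywhere. For $\|w\|\ge R$, (7) gives the lower bound $\omega[2-b+\iota b(1-u)-C\beta]$. This is at least $\omega$ when $u$ is below a small positive constant.

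On $\{V_1\le C_0\}$ we have $u\le(C_0\mathcal N^{-s})^{1/a}$. So on that set, $V_2$ has drift at least $c\eta^2$, except when $D$ lies in a fixed bounded set $\mathcal D$.

**Leaving bounded sets.** Let $D_0$ be a large multiple of $\bigoplus\operatorname{diag}(I_p,-I_q)$, so that $V_1>C_0$ whenever $\|D-D_0\|\le1$. Choose $R_1$ with $\|D-D_0\|\le R_1-1$ on $\mathcal D$. Put $t=R_1^2-\|D-D_0\|^2$ and $V_3=t_+^j$.

For $1\le\|D-D_0\|\le R_1$, (3) gives $\|\nabla_wt\|\ge c$ and $|\mathcal Lt|\le C$. Hence, for large $j$,

$$\mathcal LV_3=jt^{j-1}\mathcal Lt+\tfrac12j(j-1)t^{j-2}\|\nabla_wt\|^2\ge t^{j-2}.$$

By (4), the drift of $V_3$ on $\{V_1\le C_0\}$ is at least $-o(\eta^2)$. It is at least $c\eta^2$ if also $D\in\mathcal D$.

**Combining the pieces.** Set

$$\Psi=V_2+C_2V_3+C_1(V_1-C_0)_+.$$

A large $C_2$ gives drift at least $c\eta^2$ on $\{V_1\le C_0\}$. On the complement, $V_2+C_2V_3$ has drift at least $-C\eta^2$, which a large $C_1$ outweighs. Moreover, $|\Psi|\le C(1+\|w\|)^{2s}$. Lemma 3 gives $\tau\le\eta^{-\gamma}$ whp for $\gamma>2+s(1+\delta)$. The choices of $s$ and $\delta$ cover every $\gamma>\gamma(Q)$. ∎

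### B.3 Geometry at Arbitrary Imbalance

For the lower bound, the loss must remain small while $\|w\|^2$ approaches $1/\eta$. The nonzero curvatures can then range from about $\eta$ to $1/\eta$, so a bound based on the condition number would lose the exponent. We instead prove an aiming inequality, in the sense of Liu et al. (2023), that is uniform over all representations.

**Lemma 6.** *Let $t_0$ be sufficiently small, $0<t<t_0$ and $w\in\Gamma_{t_0}$. Then $w$ has a unique nearest point $v\in\Gamma_t$, and*

$$\langle\nabla F(w),w-v\rangle\ge(F(w)-t)_+,\qquad\|J_w(w-v)\|\le C.$$

*Proof.* The claim is trivial on $\Gamma_t$. Otherwise let $v=(A,B)$ be any nearest point, and put $y=w-v$, $W_v=\Phi(v)$ and $W_w=\Phi(w)$. Then $F(v)=t$ and $\nabla F(v)\ne0$. First-order optimality gives

$$y=J_v^\top Y=(YB,Y^\top A),$$

where $Y$ is a positive multiple of $\nabla\varphi(W_v)$. Put $e=\|J_vy\|$. Direct calculation gives

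$$e^2=\|YBB^\top\|^2+\|AA^\top Y\|^2+2\|A^\top YB\|^2,\qquad\|y\|^2\le e\|Y\|,\tag{8}$$

and $\Phi(y)=(YBB^\top)W_v^+(AA^\top Y)$. Hence $\|\Phi(y)\|\le Ce^2$. Since $W_w-W_v=J_vy+\Phi(y)$, for a small constant $e_0$,

$$e\le e_0\quad\Longrightarrow\quad e\le2\|W_w-W_v\|\le C\sqrt{t_0}.\tag{9}$$

*Uniqueness when $e\le e_0$.* Let $v+u=(A',B')\in\Gamma_t$, with $u=(u_A,u_B)$. Put $W'=A'B'^\top$ and $E=W'-W_v$. Then

$$\tfrac12\|y-u\|^2-\tfrac12\|y\|^2=\tfrac12\|u\|^2-\langle Y,E\rangle+\langle Y,\Phi(u)\rangle.\tag{10}$$

Strong convexity and $\varphi(W')\le\varphi(W_v)$ give

$$-\langle Y,E\rangle\ge\frac{\mu\|Y\|\|E\|^2}{2\|\nabla\varphi(W_v)\|}\ge\frac c{\sqrt{t_0}}\|Y\|\|E\|^2.$$

We have $Au_B^\top-E=-u_AB'^\top$, $u_AB^\top-E=-A'u_B^\top$ and $B'^\top W'^+A'=I$. Therefore

$$\Phi(u)=(Au_B^\top-E)\,W'^+\,(u_AB^\top-E).$$

Expand this product and apply (8):

$$|\langle Y,\Phi(u)\rangle|\le C\big(e\|u\|^2+\|y\|\|u\|\|E\|+\|Y\|\|E\|^2\big)\le C'\big(e\|u\|^2+\|Y\|\|E\|^2\big).$$

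Choose $e_0$ small and then $t_0$ small. The right side of (10) is at least $\|u\|^2/4$, so $v$ is unique.

*The condition $e\le e_0$ always holds.* Let $\mathcal S$ be the set of $w\in\Gamma_{t_0}$ having a nearest point with $e\le e_0$. It is closed and contains $\Gamma_t$. On $\mathcal S$, (9) gives $e\le e_0/2$. By uniqueness, nearest points of nearby points are close to $v$. So $\mathcal S$ is also open in $\Gamma_{t_0}$.

The compact set $\Phi(\Gamma_{t_0})$ is connected, since each part of a separation would contain a local minimizer of $f|_{\mathcal M}$. For small $t_0$, it has a continuous section of $\Phi$. A gauge transformation of this section passes through any given $w\in\Gamma_{t_0}$ and meets $\Gamma_t$. Hence $\mathcal S=\Gamma_{t_0}$.

*The inequality.* We have $J_wy=W_w-W_v+\Phi(y)$, which is bounded. Strong convexity and (9) yield

$$\langle\nabla F(w),y\rangle\ge F(w)-t+\Big(\frac\mu2-C\|\nabla\varphi(W_w)\|\Big)\|W_w-W_v\|^2.$$

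The last term is nonnegative for small $t_0$. ∎

### B.4 Lower Bound on the Divergence Time

Fix $3/2<\gamma<\gamma(Q)$. Let $\zeta$ now be the first time that $w_k\notin\Gamma_{t_0}$ or $T(w_k)>\eta^{-1+\delta}$.

**The factors remain small enough.** Suppose $Q>Q_c$. Choose $0<s<(Q-Q_c)/2$ and then $\delta$ such that $\gamma<2+s(1-\delta)$. We may assume $Q_k>Q_c+2s$ for every $k$. For $\|w\|\ge R$ and small $\beta$, Lemma 4 gives

$$\mathcal L\mathcal N^s\le s\mathcal N^{s-1}\big(Q_c+2s-Q_k+C\beta Q_k\big)\le-cQ_k\mathcal N^{s-1}.$$

By (4), the drift of $\mathcal N^s$ is negative there, and it is at most $C\eta^2$ for $\|w\|<R$. Markov's inequality gives, for any fixed $c>0$,

$$\mathbb P\big(\mathcal N_{\zeta\wedge K}\ge c\eta^{-1+\delta}\big)\le C(1+\eta^2K)\,\eta^{s(1-\delta)}\to0.\tag{11}$$

If $Q\le Q_c$, then $\gamma<2$. The drift of $\mathcal N$ is at most $C\eta^2\mathcal N$, so $\mathbb E\mathcal N_{\zeta\wedge K}\le C$. The probability in (11) again tends to zero.

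**A bound on every time window.** Fix a deterministic level $t\in(0,t_0)$. Write $F_l=F(w_l)$ and $\rho_l=\operatorname{dist}(w_l,\Gamma_t)$. For $l<\zeta$, let $v_l$ be the nearest point and $y_l=w_l-v_l$. Then $\|y_l\|\le C\sqrt{T_l}$, because $\Gamma_t$ contains a fixed representation of $W^*$.

Using $J_{w+\epsilon z}=J_w+\epsilon J_z$, A1 and Lemma 6,

$$|\langle\mathbb E_l\Delta_l+\eta\nabla F(w_l),y_l\rangle|\le C\eta\epsilon\big(\sqrt{T_l}\,\|J_{w_l}y_l\|+\|y_l\|\big)\le C\eta^{1+\delta/2}.$$

Since $\rho_{l+1}\le\|y_l+\Delta_l\|$, Lemma 6 also gives

$$\rho_{l+1}^2\le\rho_l^2-2\eta(F_l-t)_++C\eta^{1+\delta/2}+\|\Delta_l\|^2+2m_l,\tag{12}$$

where $m_l=\langle y_l,\Delta_l-\mathbb E_l\Delta_l\rangle$.

Before $\zeta$ we have $\nu\le C\eta^{1+\delta}$. Apply Lemma 2 and Burkholder's inequality with a large moment, followed by a union bound over polynomially many events. Whp, $\|\Delta_l\|^2\le\eta^{1+\delta/2}$ for all $l<\zeta\wedge K$, and

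$$\Big|\sum_{l=i}^{k-1}m_l\mathbf 1\{l<\zeta,\ \rho_l\le\varrho\}\Big|\le\varrho\sqrt{(k-i)\eta^{1+\delta/2}}$$

for all $i<k\le K$ and all dyadic $\varrho\in[\eta,1/\eta]$.

Fix $i<k\le\zeta\wedge K$, and let $\bar\rho=\max_{i\le l\le k}\rho_l$. Choose a dyadic $\varrho\ge\max(\bar\rho,\eta)$ with $\varrho\le2(\bar\rho+\eta)$. Summing (12) gives, for every $k'\in[i,k]$,

$$\rho_{k'}^2+2\eta\sum_{l=i}^{k'-1}(F_l-t)_+\le\rho_i^2+\tfrac12\bar\rho^2+C(k-i)\eta^{1+\delta/2}.$$

Maximize over $k'$ to bound $\bar\rho^2$, and substitute back. With $\vartheta=\eta^{\delta/8}$, we obtain

$$\sum_{l=i}^{k-1}(F_l-t)_+\le\frac{\rho_i^2}\eta+\frac{\vartheta^2}2(k-i).\tag{13}$$

We use (13) at a bounded number of deterministic levels, so all the required instances hold together whp.

**From windows to individual iterates.** This step is in the spirit of the last-iterate argument of Shamir and Zhang (2013). Suppose $F_{k_0}\le t_*$. Let $h_j$ be the length of the longest run of consecutive indices in $[k_0,\zeta\wedge K)$ on which $F_l>t_*+j\vartheta$.

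Consider a longest run at level $j+1$, if one exists, and let it end at $k-1$. Let $i$ be the last earlier index with $F_i\le t_*+j\vartheta$. At level $t_*+j\vartheta$ we have $\rho_i=0$, and $k-i\le h_j+1\le2h_j$. So (13) gives $\vartheta h_{j+1}\le\vartheta^2h_j$. Since $h_0\le K$, it follows that $h_{j_0}=0$ for a fixed integer $j_0>8\gamma/\delta$. Thus

$$F_l\le t_*+j_0\vartheta\qquad(k_0\le l<\zeta\wedge K).\tag{14}$$

First take $k_0=0$ and $t_*=t_0/2$. Each step changes $W$ by at most $\sqrt{T_l}\|\Delta_l\|+\|\Delta_l\|^2=o(1)$. So (14) implies $w_{\zeta\wedge K}\in\Gamma_{t_0}$. If $\zeta\le K$, we must then have $T(w_\zeta)>\eta^{-1+\delta}$, which (3) and (11) exclude whp. Hence $\tau\ge\zeta>K$ whp.

Finally, apply (13) with $t=\vartheta$, $i=0$ and $k=\lfloor\eta^{-3/2}\rfloor$. Some $k_0<k$ has $F_{k_0}\le2\vartheta$. Then (14) gives $F_l\le(j_0+2)\vartheta$ for $k_0\le l<K$. By strong convexity, $\|W_l-W^*\|\le C\sqrt\vartheta$. This proves stability and completes the proof of Theorem 1. ∎

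## C Proof of Theorem 2

**Part (a).** In each adapter, choose a core $\mathcal G_*$ with the most entries, and put

$$U=\sum_{\text{adapters}}\sum_i\big(\|\mathcal G_*\|^2-\|\mathcal G_i\|^2\big).$$

This is a linear combination of traces of imbalances. So $U=\langle w,\hat Xw\rangle$, where $\hat X$ has eigenvalues $L-1$ and $-1$ and trace $\kappa_0$. In particular, $\|\hat Xw\|^2\ge\max(\|w\|^2,|U|)$.

Let $x$ be the increment of $U$, and let $b_0=\kappa_0+L(Q+1)$. At admissible points, Lemma 2 gives

$$\mathbb Ex\ge\frac\nu Q(\kappa_0-Q-1-o(1)),\qquad|\mathbb Ex|\le\frac\nu Qb_0,\qquad\mathbb Ex^2=\frac\nu Q(4+o(1))\|\hat Xw\|^2.$$

If $Q\le\kappa_0-2$, apply Lemma 3 with $\Psi=U$, $s=1$ and small $\delta$.

For general $Q$, take an even $s\in[b_0+2,b_0+3]$ and a small constant $c_1$. There are two cases.

- Suppose $|U|\le c_1\|w\|^2$. Then $U^2$ has drift at least $c\nu\|w\|^2$. The inequality $(U+x)^s\ge U^s+sU^{s-1}x+c_sU^{s-2}x^2$ shows that $U^s$ has nonnegative drift.
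- Suppose $|U|>c_1\|w\|^2$. Then $|U|\ge c$, and $x/U=O(\sqrt{\nu/|U|})$ in every $L^j$. Taylor expansion shows that $U^s$ has drift at least $c\nu|U|^{s-1}$, because $2(s-1)>b_0$. The drift of $U^2$ is at least $-C\nu|U|$.

So $\Psi=U^2+C_1U^s$ satisfies Lemma 3 when $C_1$ is large. The resulting exponent is at most $CQ$, with $C$ depending only on the shapes. ∎

The remaining parts use a standard estimate on compact sets.

**Lemma 7.** *Assume A3. Let $\mathcal C\subset\Phi^{-1}(\mathcal K)$ be compact and $w_0\in\Gamma_{t_0/2}$. Whp, until time $K$ or the first exit from $\mathcal C$, inclusive, the run stays in $\Gamma_{t_0}$ and satisfies $F_k\le\sqrt\eta$ for $k\ge\eta^{-3/2}$. If $F_0=0$, this bound holds from $k=0$.*

*Proof.* On $\mathcal C\cap\Gamma_{t_0}$, we have $\|\nabla F\|^2\asymp F$ and $\mathbb E\Delta=-\eta\nabla F+O(\eta\epsilon)$. The increment $x$ of $F$ therefore satisfies $\mathbb Ex\le-c\eta F+C\eta^2$ and $\|x\|_{L^i}\le C_i(\eta\sqrt F+\eta^2)$.

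Expand $(F+x)^j$ for even $j$. If $F/\eta$ exceeds a large constant, the negative linear term dominates. Otherwise, every term of the drift is $O(\eta^{j+1})$. Hence

$$\mathbb E(F+x)^j\le(1-c\eta)F^j+C_j\eta^{j+1}.$$

For large $j$, optional stopping bounds the probability of reaching $3t_0/4$ by $(2/3)^j+o(1)$. Since $j$ is arbitrary, this probability tends to zero. All steps are $o(1)$ whp, so the run stays in $\Gamma_{t_0}$. Iterating the inequality bounds the probability of $F_k>\sqrt\eta$, at each stated time, by $C_j\eta^{j/2}$. A union bound finishes the proof. ∎

**Part (b).** Let $\Gamma=\Phi^{-1}(W^*)$ and $H=\operatorname{tr}\nabla^2F$. By A3, $\nabla^2F$ is positive definite in the directions normal to $\Gamma$. We use the following published facts about the limit map $\pi$ of gradient flow. It is smooth near $\Gamma$ (Falconer, 1983). On $\Gamma$, its derivative $\partial\pi$ is the tangent projection, and $\partial^2\pi[\nabla^2F]=-\frac12\partial\pi\nabla H$ (Li et al., 2022, Sections 4 and 5).

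Set $V=H\circ\pi$. Then $\langle\nabla V,\nabla F\rangle=0$ near $\Gamma$. On $\Gamma$,

$$\langle\nabla V,g\rangle=0,\qquad\langle\nabla^2V,\Sigma\rangle=-\frac\lambda2\|\nabla V\|^2.$$

By Lemma 1, $H=\operatorname{tr}\Sigma/\lambda$ is proper on $\Gamma$. By Sard's theorem, there is an interval $[h_1,h_2]$ of regular values of $H|_\Gamma$ above $H(w_0)$. Apply Lemma 7 to a thin compact tube around $\Gamma\cap\{H\le h_2+1\}$. Whp, until $V$ exceeds $h_2$, the run stays in this tube and within $O(\eta^{1/4})$ of $\Gamma$.

In the tube, smoothness gives $\mathbb E\Delta=-\eta\nabla F+O(\eta\epsilon^2)$. So $V$ has drift $O(\eta^2)$ and increments $O(\eta)$ in $L^2$. It changes by $o(1)$ whp during the first $1/\eta$ steps.

After that, $Q_k\ge\eta^{-c}$. By Lemma 2, the drift of $V$ is at most $-c\eta^2$ when $V\in[h_1,h_2]$. By (2), its increments have $L^j$ norm at most

$$C_j\eta\big(\eta^{1/4}+Q_k^{-1/2}+\epsilon\big)\le C_j\eta^{1+c}.$$

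An upward crossing of $[h_1,h_2]$ in $n$ steps requires a martingale sum of at least $c+cn\eta^2\ge c\eta\sqrt n$. Burkholder's inequality bounds its probability by $C_j\eta^{cj}$ for every $j$. A union bound over all windows excludes a crossing before time $K$. Lemma 7 now gives stability. ∎

**Part (c).** Orthogonalization does not change $W$ or $F$, so the proof of Lemma 7 applies to the modified algorithm. Take $\mathcal C$ to be the compact set of left-orthogonal representations of points of $\mathcal K$. The orthogonalized iterates cannot leave $\mathcal C$ while they remain in $\Gamma_{t_0}$. Stability follows for every $\gamma$. ∎
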